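# On the least gain for which a nonsmooth differential inclusion admits a fast sliding motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the solvability of the boundary value problem for the inclusion $\dot x\in Ax+g|x|U$, where $U$ is a box, on a linear surface. The boundary data are taken to be generic points of the controllable subspace of the surface, and the prescribed coordinates are assumed not to be all controlled directly. It is proved that the least gain $g$ for which a solution exists on $[0,T]$ is asymptotic to an explicit multiple of $T^{-1}\ln(1/T)$ as $T\to0$. The coefficient contains an additional term when the surface leaves exactly one control direction free. For a completely fixed right endpoint the second term of the asymptotics is found, and with one free direction the third term as well. It is also shown that, if the controllable subspace has dimension at least two, one linear feedback of the same order realizes any given orientation-preserving linear transformation of it. Examples are given.

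## 1. Introduction

The relay controls $u_i=-\alpha_i|x|\,\mathrm{sign}\,s_i(x)$ of sliding mode theory [11] have an amplitude proportional to the norm of the state. On the switching surface they generate a differential inclusion whose right-hand side is a box of size proportional to $|x|$. Fominyh [4], [5] developed descent methods for finding a trajectory of this inclusion which stays on the surface and meets given boundary conditions. In both papers the gain factors are taken large and a solution is assumed to exist. We ask how large the gain factors have to be, and we answer this question for linear surfaces and short time intervals.

For controls bounded by a constant the analogous question is classical. If $K$ integrations separate the controlled coordinates from the most remote ones, the least $L^2$ norm of a steering control grows like $T^{-K-1/2}$ (Seidman [8]), and the least amplitude grows like $T^{-K-1}$ (Seidman and Yong [9]). Fast transfers also force large excursions of the state, which is known as peaking [10]. Limits that a gain constraint imposes on regulation to the origin are studied in [1]. To our knowledge, the asymptotics of the least gain for a transfer between nonzero states has not been determined.

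In our problem peaking is useful, because a trajectory enlarges its own set of velocities by moving away from the origin. For generic data in the controllable subspace and $K\ge1$ we prove that the least gain satisfies
$$g(T)\sim\frac{\kappa}{\rho}\,\frac{\ln(1/T)}{T},$$
where $\rho$ is determined by the box and the surface, and $\kappa$ is an explicit integer (Theorem 1). Thus $K$ moves from the exponent to the coefficient. With the right endpoint completely fixed, $\kappa=2K$ if at least two control directions remain free on the surface, and $\kappa=4K-2$ if only one does. The reason is that a vector can be reversed while it stays large, whereas a scalar has to pass through zero. Theorem 2 gives further terms of the expansion.

One may also ask for a single linear feedback which transfers all initial points at once. This problem goes back to Brockett [3], and Abdelgalil and Georgiou [2] proved that it is solvable in any time. Their construction starts from a constant feedback with a periodic closed loop. For a chain of $n$ integrators such a feedback has norm at least of order $T^{1-n}$. Theorem 3 shows that the order $T^{-1}\ln(1/T)$ suffices and is in general necessary.

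The proofs use controlled invariant subspaces [12], a filtration of the state space as in [8], and Chebyshev systems [7]. In Section 8 inverses in a semigroup of transition matrices are obtained from elements of finite order, in the spirit of [6].

## 2. Basic definitions and notations

We write $|x|=\sum_i|x_i|$ and $L=\ln(1/T)$. All limits are taken as $T\downarrow0$, and $T$ is always assumed small. The letters $c,C$ denote positive constants independent of $T$.

For positive numbers $a_1,\dots,a_m$ put
$$U=[-a_1,a_1]\times\dots\times[-a_m,a_m]\times\{0\}^{n-m}.$$
Let $\mathcal B$ be the span of $U$, and let $\|\cdot\|_U$ be the norm on $\mathcal B$ with unit ball $U$.

By Descartes' rule, a nonzero combination of $q$ distinct powers $\xi^j$ has at most $q-1$ positive zeros, counted with multiplicity. We use three standard consequences [7].

- **(D1)** For increasing positive nodes $\xi_i$ and increasing exponents $j_\alpha$ one has $\det(\xi_i^{j_\alpha})>0$.
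- **(D2)** Given $q-1$ distinct positive points, some combination of $q$ given powers changes sign at these points and has no other positive zeros.
- **(D3)** A nonzero step function on $(0,1)$ which is orthogonal to $q$ distinct powers has at least $q$ sign changes.

## 3. Statement of the problem

Let $A$ and $S$ be constant matrices (the case $S=0$ is allowed), and let $J\subset\{1,\dots,n\}$. Consider on $[0,T]$ the problem
$$\dot x\in Ax+g|x|U,\qquad Sx=0,\tag{1}$$
$$x(0)=x_0,\qquad x_j(T)=x_{*j},\quad j\in J.\tag{2}$$
This is the problem of [4] with a linear surface and gain factors $ga_i$. Denote by $g(T)$ the infimum of those $g\ge0$ for which it has an absolutely continuous solution. Then a solution exists for every $g>g(T)$. It is required to find the asymptotics of $g(T)$.

Let $V$ be the largest subspace of $\ker S$ with $AV\subset V+\mathcal B$. The span of the values of any solution has these two properties, so every solution lies in $V$. Choose a linear map $F:V\to\mathcal B$ such that $D=A+F$ maps $V$ into itself, and put
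$$W_0=V\cap\mathcal B,\qquad W_j=W_0+DW_{j-1},\qquad R=\bigcup_jW_j.$$
Two choices of $F$ differ by a map into $W_0$, so these subspaces do not depend on $F$. Every solution satisfies $\dot x-Dx\in W_0$. Put
$$d=\dim W_0,\qquad \rho=\max\{|u|:u\in U\cap W_0\}.$$

The number $d$ counts the free control directions. If $d=0$, the trajectory is determined by $x_0$, and in general no control can affect the motion modulo $R$. We therefore assume that $d\ge1$ and $x_0,x_*\in R$. For a controllable system without a surface one has $R=\mathbb R^n$, $d=m$ and $\rho=\sum a_i$.

Let $N=\{x\in R:x_j=0,\ j\in J\}$. Introduce the integers
$$K=\min\{j:W_j+N=R\},\qquad k=\min\big(\{K\}\cup\{j:W_j\cap N\ne0\}\big).$$
In Sections 4–7 we assume that
$$K\ge1,\qquad x_0\notin W_0,\qquad x_*\notin W_0+N,\qquad x_*-x_0\notin W_{K-1}+N.\tag{3}$$
For $K\ge1$ this excludes only three proper subspaces of pairs $(x_0,x_*)$. Finally, put
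$$p=\dim(W_{K-1}+N)-\dim(W_0+N),\qquad
\kappa=\begin{cases}K+k,&d\ge2,\\ K+k+2p,&d=1.\end{cases}\tag{4}$$

**Remark 1.** All trajectories constructed below are piecewise continuously differentiable. Hence the results also hold in the solution class of [4].

## 4. Reduction to a moment problem

Adding an element of $N$ to $x_*$, we may assume that $x_*-x_0\in W_K$. Choose a subspace $Z$ with
$$R=W_0\oplus Z,\qquad N=(N\cap W_0)\oplus(N\cap Z).$$
Let $\Pi$ be the projection onto $W_0$ along $Z$. Replacing $F$ on $R$ by $F-\Pi D$, we may assume that $DR\subset Z$.

Write $x=v+z$ with $v=\Pi x$, and decompose $x_0$ and $x_*$ in the same way. Then (1) means that $\dot z=Dx$ and $\|Fx+\dot v\|_U\le g|x|$.

On $W_0$ put $\|w\|=\rho\|w\|_U$. Then $|w|\le\|w\|$, and there is $b\in W_0$ with $|b|=\|b\|=1$. In the time $s=t/T\in[0,1]$ consider the problem
$$z'=TDx,\qquad\|v'\|\le\Lambda|x|,\qquad x(0)=x_0,\qquad x(1)\in x_*+N.\tag{5}$$
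Let $\Lambda(T)$ be the infimum of those $\Lambda$ for which it is solvable. Since $\|Fx\|_U\le C|x|$, we have
$$\Lambda(T)=\rho Tg(T)+O(T).\tag{6}$$

A solution of (5) satisfies $|x'|\le(\Lambda+CT)|x|$. Hence for all $s,\bar s$
$$|x(s)|\le(1+CT)\,|x(\bar s)|\,e^{\Lambda|s-\bar s|}.\tag{7}$$
The first equation of (5) alone gives
$$z(s)=e^{TsD}z_0+\sum_{j\ge1}T^jD^j\int_0^s\frac{(s-t)^{j-1}}{(j-1)!}\,v(t)\,dt,\tag{8}$$
$$|z(s)-z(\bar s)|\le CT\Big(|z(\bar s)|+\max_{[\bar s,s]}|v|\Big),\tag{9}$$
where $s$ may lie on either side of $\bar s$. The $j$-th term of the series (8) belongs to $W_j$.

Choose a basis $\{f_\alpha\}$ of the functionals on $R$ vanishing on $W_0+N$, adapted to the subspaces $W_j+N$. Thus each $f_\alpha$ has an order $j_\alpha\in\{1,\dots,K\}$ and vanishes on $W_{j_\alpha-1}+N$. The functionals $\eta_\alpha=f_\alpha D^{j_\alpha}|_{W_0}$ of any one order are linearly independent. By (8), the right endpoint condition is equivalent to $v(1)-v_*\in N$ together with
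$$\int_0^1\Big(\frac{(1-s)^{j_\alpha-1}}{(j_\alpha-1)!}\,\eta_\alpha+O(T)\Big)v(s)\,ds=T^{-j_\alpha}f_\alpha\big(x_*-e^{TD}z_0\big).\tag{10}$$
The terms $O(T)$ are uniform in $s$ and do not depend on $v$. The right-hand side equals $T^{-K}(\Delta_\alpha+O(T))$, where $\Delta_\alpha=f_\alpha(x_*-x_0)$ if $j_\alpha=K$, and $\Delta_\alpha=0$ otherwise. By (3), some $\Delta_\alpha$ is nonzero.

If $d=1$, we identify $v$ with its coordinate along $b$. In this case the orders are distinct, $j_1<\dots<j_{p+1}=K$. We normalize $\eta_\alpha(b)=1$ and choose the sign of $b$ so that $\Delta:=\Delta_{p+1}>0$.

## 5. A necessary solvability condition

**Lemma 1.** *If problem (5) is solvable, then $\Lambda\ge\kappa L-C\ln L$.*

*Proof.* We may assume that $\Lambda\le(\kappa+1)L$. Take a solution and put $H=\max|v|$. Then
$$H\ge cT^{-K},\qquad\max|z|\le CTH,\qquad|x(1)|\le CT^kH.\tag{11}$$
The first inequality follows from (10), and the second from (8). The third is clear for $k=0$. For $k\ge1$ the vector $x(1)-x_*$ lies in $N$, and by (8) its distance from $W_{k-1}$ is at most $C(1+T^kH)\le CT^kH$. It remains to recall that $N\cap W_{k-1}=0$.

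Apply (7) between a maximum point of $|v|$ and each endpoint. Since $|x|\ge c|v|$, we get
$$\Lambda\ge\ln H+kL-C\ge(K+k)L-C.$$
This proves the lemma if $d\ge2$.

Let $d=1$. We claim that there are points $t_1<\dots<t_{p+1}$ at which the signs of $v$ alternate and $|v(t_i)|\ge HL^{-K}$. For $p=0$ this is clear.

Suppose that $p\ge1$ and that $v$ has fewer than $p$ sign changes on the closed set $E=\{|v|\ge HL^{-K}\}$. By (D2) there is a combination $q$ of the powers $(1-s)^{j_\alpha-1}$, $\alpha\le p$, such that $qv\ge0$ on $E$ and $\max_{[0,1]}|q|=1$. Its coefficients are bounded, so (10) and (11) give $|\int_0^1qv\,ds|\le CTH$.

On the other hand, $|v'|\le CLH$, so $|v|\ge H/2$ on an interval of length $c/L$. As $\deg q\le K-2$, the integral of $|q|$ over this interval is at least $cL^{1-K}$. Therefore
$$\int_0^1qv\,ds\ge cHL^{1-K}-HL^{-K}.$$
This contradiction proves the claim.

Choose zeros $s_i\in(t_i,t_{i+1})$ of $v$, $i=1,\dots,p$. Then $|x(s_i)|\le CTH$, and (7), (11) yield
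$$\begin{gathered}
\Lambda t_1\ge\ln H-C\ln L,\qquad\Lambda(1-t_{p+1})\ge kL-C\ln L,\\
\Lambda(s_i-t_i)\ge L-C\ln L,\qquad\Lambda(t_{i+1}-s_i)\ge L-C\ln L.
\end{gathered}\tag{12}$$
Add these inequalities and use $\ln H\ge KL-C$. ∎

## 6. Constructing the trajectories

In both constructions a preliminary function $\bar v$ is composed of several arcs. Their durations in the variable $\Lambda s$ do not depend on $\Lambda$, and we take $\Lambda$ equal to the sum of these durations. We then correct $\bar v$ to a function $v$ satisfying (10) exactly, define $z$ by (8), and verify the inequality in (5).

**Lemma 2.** *If $d\ge2$, then $\Lambda(T)\le(K+k)L+2K\ln L+C$.*

*Proof.* 1) *The endpoint.* If $k<K$, take a nonzero $\nu\in N\cap W_k$ which is not a negative multiple of $b$. If $k=K$, take $\nu=0$. Put $y_0=x_0$ and $y_1=x_*+T^{k-K}\nu$. The directions of these vectors have limits different from $-b$. So for some constant $\delta>0$
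$$|y_i+\xi b|\ge2\delta(|y_i|+\xi),\qquad\xi\ge0,\quad i=0,1.$$

Choose a complement $N'\subset Z$ of $N\cap W_K$ in $N$. Then $R=W_K\oplus N'$. We shall reach the set $y_1+N'\subset x_*+N$. In this proof, (10) denotes the conditions written for $y_1,N'$ in place of $x_*,N$. Their right-hand sides are $O(T^{-K})$, because $f_\alpha(\nu)=0$ when $j_\alpha>k$.

2) *A loop.* There is a polynomial map $\phi:[0,1]\to W_0\setminus\{0\}$ such that
$$\phi(0)=\phi(1)=b,\qquad\int_0^1u^j\phi(u)\,du=0,\quad0\le j<K.$$
Indeed, moments and values at distinct points are independent functionals on polynomials. Take a basis of $W_0$ beginning with $b$, and choose the first coordinate of $\phi$ with the required data. It has finitely many zeros in $(0,1)$. Choose the second coordinate with the required data and equal to $1$ at these zeros, and let the others vanish.

3) *The preliminary function.* Put $H=(L/T)^K$, so that $|y_i|=o(H)$, and fix a large number $M$. The function $\bar v$ consists of three arcs. On the first one ($i=0$) and the last one ($i=1$) let
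$$\bar v=\Pi y_i+\xi b,\qquad|\xi'|=\Lambda\big(|y_i+\xi b|-\delta|y_i|\big),$$
where $\xi$ goes from $0$ to $H$ and from $H$ to $0$, respectively. The middle arc occupies an interval $I=[\bar s,\bar s+h]$ with $h=M/\Lambda$. On it we put $u=(s-\bar s)/h$ and
$$\bar v=H\phi(u)+(1-u)\Pi y_0+u\Pi y_1.$$
Summing the durations, we obtain
$$\Lambda=M+\ln\frac H{|y_0|}+\ln\frac H{|y_1|}+O(1)=(K+k)L+2K\ln L+M+O(1).$$

4) *The correction.* The constants in this step do not depend on $M$. Outside $I$ we have $|\bar v(s)|\le CHe^{-\delta\Lambda\operatorname{dist}(s,I)}$. Hence
$$\frac1{Hh}\int_0^1\Big(\frac{s-\bar s}{h}\Big)^j\bar v(s)\,ds=O(1/M)+o(1),\qquad0\le j<K.$$
Let $\mathcal P$ be the space of $W_0$-valued polynomials in $u$ of degree at most $K+1$ which vanish at $0$ and $1$. The first $K$ moments are coordinates on $\mathcal P$. So we can annul the first $K$ moments of $\bar v$ by adding $H\chi_1(u)$ on $I$, where $\chi_1\in\mathcal P$ has norm $O(1/M)+o(1)$. After that the left-hand sides of (10) are $O(TH)$.

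Consider the map sending $\chi\in\mathcal P$, extended by zero outside $I$, to the left-hand sides of (10). Without the terms $O(T)$ it has a right inverse of norm at most $Ch^{-K}$. Indeed, the $\eta_\alpha$ of each order are independent, and passing from moments in $s$ to moments in $u$ costs a factor of at most $Ch^{-K}$. Since $Th^{-K}\to0$, the same bound holds with the terms $O(T)$ included.

Thus (10) is achieved by adding on $I$ a further term $H\chi_2(u)$, where $\chi_2\in\mathcal P$ has norm at most
$$Ch^{-K}(T^{-K}+TH)/H=O(1/M)+o(1).$$
Denote the resulting function by $v$.

5) *The inequality.* If $M$ is large, then on $I$ we have $|x|\ge c|v|\ge cH$ and $\|v'\|\le CH\Lambda/M\le\Lambda|x|$.

Further, $x(1)-y_1\in N'$, and by (8) the distance of this vector from $W_K$ is $O(T+T^{K+1}H)=o(1)$. So $x(1)=y_1+o(1)$. By (9), on the outer arcs
$$x=y_i+\xi b+o(|y_i|)+O(T\xi).$$
The term $\delta|y_i|$ in the definition of $\xi'$ absorbs the first error, and $\Lambda T\to0$. Therefore $\|v'\|=|\xi'|\le(\Lambda+o(1))|x|$ on these arcs. ∎

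Now let $d=1$. The trajectory will consist of $p+1$ narrow pulses. Put $k'=k$ if $k\ge1$, and fix any $k'\in(0,1)$ if $k=0$. Let
$$\kappa'=K+k'+2p,\qquad\tau_i=\frac{K+2(i-1)}{\kappa'}\in(0,1),\qquad\varepsilon_i=(-1)^{i-1},\qquad i=1,\dots,p+1.$$
By (D1), the system
$$\sum_{i=1}^{p+1}w_i\frac{(1-\tau_i)^{j_\alpha-1}}{(j_\alpha-1)!}=\Delta_\alpha,\qquad\alpha=1,\dots,p+1,\tag{13}$$
has a unique solution. Put $\sigma_i=w_1+\dots+w_i$.

**Lemma 3.** *One has $\varepsilon_iw_i>0$ for all $i$, and $\sigma_i\ne0$ for $i\le p$. If $1\le k<K$, then*
$$\gamma:=\sum_iw_i\frac{(1-\tau_i)^{k-1}}{(k-1)!}\ne0.$$

*Proof.* The first assertion follows from Cramer's rule and (D1).

Let $p\ge1$ and $\sigma(s)=\sum_{\tau_i\le s}w_i$. Integration by parts shows that $\sigma$ is orthogonal to $(1-s)^{j_\alpha-2}$ whenever $\alpha\le p$ and $j_\alpha\ge2$. If $j_1\ge2$, then by (D3) the sequence $\sigma_1,\dots,\sigma_{p+1}$ has $p$ sign changes. If $j_1=1$, then $\sigma_{p+1}=0$, and $\sigma_1,\dots,\sigma_p$ has $p-1$ sign changes. Since $\sigma_1\neq0$, the second assertion follows in both cases.

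If $1\le k<K$, then $W_k+N=W_{k-1}+N$, so $k$ is not among the orders. The equality $\gamma=0$ and the first $p$ equations of (13) would then give $w=0$ by (D1). ∎

Define the points
$$y_0=x_0,\qquad y_i=T^{1-K}\sigma_iDb\quad(1\le i\le p),\qquad
y_{p+1}=\begin{cases}x_*,&k=K,\\x_*+T^{k-K}\gamma\nu,&1\le k<K,\\\varepsilon_{p+1}T^{k'-K}b,&k=0.\end{cases}$$
In the middle case $\nu\in N\subset Z$ is the vector with $\nu-D^kb\in W_{k-1}$. Note that $Db\in Z\setminus\{0\}$, since $K\ge1$.

If $y+\xi b\ne0$ for all $\xi\ge0$, put
$$\theta(y)=\lim_{r\to\infty}\Big(\int_0^r\frac{d\xi}{|y+\xi b|}-\ln r\Big).$$
Then $\theta(\lambda y)=\theta(y)-\ln\lambda$ for $\lambda>0$. Finally, let
$$H_i=\tfrac12\kappa'LT^{-K}|w_i|,\qquad
\Lambda_*=\sum_{i=1}^{p+1}\big(2\ln H_i+\theta(\varepsilon_iy_{i-1})+\theta(\varepsilon_iy_i)\big).\tag{14}$$
Counting the powers of $T$ gives $\Lambda_*=\kappa'L+O(\ln L)$.

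**Lemma 4.** *If $d=1$, then $\Lambda(T)\le\Lambda_*+o(1)$.*

*Proof.* 1) *The preliminary function.* Let $\zeta_i=y_i-\Pi y_i$, and fix a small $\delta>0$. The function $\bar v$ passes successively through the values
$$v_0,\ \varepsilon_1H_1,\ \dots,\ \varepsilon_{p+1}H_{p+1},\ \Pi y_{p+1}$$
along monotone arcs numbered $0,\dots,p+1$. On the $i$-th arc its speed is
$$|\bar v'|=\Lambda\big(|\zeta_i+\bar vb|-\delta|y_i|\big)\ge c\Lambda(|\bar v|+|y_i|).\tag{15}$$
The inequality holds because $y_i/|y_i|$ has a limit outside $W_0$. The only exception is the last arc for $k=0$, where it follows from $\zeta_i=0$ and $|\bar v|\ge|y_i|$.

Summing the durations gives $\Lambda=\Lambda_*+O(\delta)+o(1)$. The same computation shows that the moment of the $i$-th peak tends to $\tau_i$. For $1\le i\le p$, the zero $s_i$ of $\bar v$ on the $i$-th arc tends to $(\tau_i+\tau_{i+1})/2$. Put also $s_0=0$ and $s_{p+1}=1$.

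Taking $\bar v$ as the variable of integration, we see that each side of the $i$-th peak contributes $(1+o(1))H_i/\Lambda$ to $\int|\bar v|\,ds$. By (15) this contribution concentrates near $\tau_i$. So the measures $T^K\bar v\,ds$ have bounded variation and converge weakly to the measure with masses $w_i$ at the points $\tau_i$.

2) *The correction.* Fix polynomials $q_i$ which equal $1$ at $\tau_i$ and vanish at $0$, at $1$ and at the other $\tau_j$. Put
$$v=q\bar v,\qquad q=1+\sum_i\lambda_iq_i.$$
Multiplied by $T^K$, conditions (10) form a linear system for $\lambda$. Its matrix tends to the invertible matrix $\big(w_i(1-\tau_i)^{j_\alpha-1}/(j_\alpha-1)!\big)$, and by (13) its right-hand side tends to zero. So it has a solution, and $q\to1$ in $C^1[0,1]$.

We have $v(0)=v_0$. If $k\ge1$, then $v(1)=v_*$, and if $k=0$, then $W_0\subset N$. Hence all boundary conditions hold.

3) *The inequality.* We first check that
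$$z(s_i)=\zeta_i+o(|y_i|),\qquad i=0,\dots,p+1.\tag{16}$$
For $i=0$ this is trivial. For $1\le i\le p$ we have $K\ge2$, and (16) follows from (8) and the weak convergence. For $i=p+1$ there are three cases.

- If $k=0$, then $z(1)=O(T^{1-K})=o(|y_{p+1}|)$ and $\zeta_{p+1}=0$.
- If $1\le k<K$, then $x(1)-y_{p+1}$ lies in $N$, and by (8) its distance from $W_{k-1}$ is $o(T^{k-K})$. We use $N\cap W_{k-1}=0$.
- If $k=K$, then $N\cap W_K=0$, because $N\cap W_{K-1}=0$, $\dim W_K/W_{K-1}=1$ and $W_K+N\ne W_{K-1}+N$. The vector $x(1)-x_*\in N$ is at distance $O(T)$ from $W_K$, so it is $O(T)$.

By (9), (16) and the monotonicity of $\bar v$, on the $i$-th arc
$$x=q(\zeta_i+\bar vb)+o(|y_i|)+O(T|\bar v|).$$
With (15) this gives $q|\bar v'|\le\Lambda|x|+C\Lambda T|\bar v|$. Since $|\bar v|\le C|x|$ and $q'\to0$ uniformly, we conclude that $|v'|\le(\Lambda+o(1))|x|$. As $\delta$ is arbitrarily small, the lemma follows. ∎

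**Theorem 1.** *Let $d\ge1$, let $x_0,x_*\in R$, and let (3) hold. Then, with $\kappa$ given by (4),*
$$\lim_{T\downarrow0}\frac{\rho\,T\,g(T)}{\ln(1/T)}=\kappa.$$

*Proof.* Combine (6) with Lemmas 1, 2 and 4. If $d=1$ and $k=0$, let $k'\downarrow0$ after passing to the limit in $T$. ∎

## 7. The case of a completely fixed right endpoint

Let $J=\{1,\dots,n\}$. Then $N=0$ and $k=K$. If $d=1$, then $p=K-1$, and the number $\Delta>0$ is determined by
$$x_*-x_0-\Delta D^Kb\in W_{K-1}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, let $J=\{1,\dots,n\}$.*

*a) If $d\ge2$, then*
$$\rho Tg(T)=2KL+2K\ln L+O(1).$$

*b) If $d=1$, then*
$$\rho Tg(T)=(4K-2)L+2K\ln L+\Gamma+o(1),$$
*where, with the convention $0^0=1$,*
$$\begin{aligned}
\Gamma={}&(4K-2)\ln(2K-1)+2\ln\frac{(K-1)^{K-1}\Delta}{(K-1)!}\\
&+(K-1)\big(\theta(Db)+\theta(-Db)\big)+\theta(x_0)+\theta\big((-1)^{K-1}x_*\big).
\end{aligned}$$

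*Proof.* a) The upper bound is Lemma 2. For any solution of (5), inequality (7) applied from both endpoints gives $|v(s)|\le Ce^{\Lambda/2-\Lambda|s-1/2|}$.

Take a functional $f$ which vanishes on $W_{K-1}$ and has $f(x_*-x_0)\ne0$. Integrate the identity
$$\big(e^{T(1/2-s)D}z\big)'=Te^{T(1/2-s)D}Dv$$
over $[0,1]$ and apply $f$. We obtain
$$c\le CT^K\int_0^1|s-\tfrac12|^{K-1}|v(s)|\,ds\le CT^Ke^{\Lambda/2}\Lambda^{-K}.$$
Thus $\Lambda\ge2KL+2K\ln\Lambda-C$. It remains to note that $\Lambda\ge L$ by Lemma 1.

b) We show that $\Lambda(T)=\Lambda_*+o(1)$ and then evaluate $\Lambda_*$. By Lemma 4 only the lower bound is needed. Consider solutions of (5) along any sequence $T\to0$ with $\Lambda\le\Lambda_*+1$. We keep the notation $H,t_i,s_i$ from the proof of Lemma 1 and put $s_0=0$, $s_K=1$.

1) *The solution consists of pulses.* Since $\Lambda\le\kappa L+O(\ln L)$, each inequality in (12) is an equality up to $O(\ln L)$, and $\ln H=KL+O(\ln L)$. In particular, $t_i\to\tau_i$. Applying (7) from $s_{i-1}$ and from $s_i$, we get
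$$|x(s)|\le HL^Ce^{-\Lambda|s-t_i|},\qquad s\in[s_{i-1},s_i].$$

Let $I_i=\{s:|s-t_i|\le L^{-1/2}\}$. Outside these intervals $|v|\le HL^Ce^{-c\sqrt L}$. On $I_i$, inequality (7) applied from $t_i$ gives $|x|\ge cHL^{-K}e^{-C\sqrt L}$. Comparing with $|z|\le CTH$, we see that on $I_i$ the function $v$ keeps its sign and
$$|v|=(1+o(1))|x|,\qquad|v|/(TH)\to\infty\tag{17}$$
uniformly.

Put $\mu_i=\int_{I_i}v\,ds$ and $\mu=\int_0^1|v|\,ds$. As $\mu\ge cH/L$, we have $\sum|\mu_i|=(1+o(1))\mu$. Conditions (10) become
$$\sum_i\mu_i\frac{(1-\tau_i)^{j_\alpha-1}}{(j_\alpha-1)!}=T^{-K}(\Delta_\alpha+o(1))+o(\mu).$$
Inverting the matrix of (13), we find first that $\mu=O(T^{-K})$ and then that $T^K\mu_i\to w_i$. So $v$ has the sign $\varepsilon_i$ on $I_i$, and (8) gives
$$x(s_i)=y_i+o(|y_i|),\qquad i=0,\dots,K.\tag{18}$$

2) *A sharp form of (7).* Let $y\notin W_0$ be fixed, and let $\lambda>0$, $\bar s$, $s$ depend on $T$. We claim that if $x(\bar s)/\lambda\to y$ and $v(s)/\lambda\to+\infty$, then
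$$|x(s)|\le\exp\big(\Lambda|s-\bar s|-\theta(\lambda y)+o(1)\big).\tag{19}$$

By homogeneity we may take $\lambda=1$. Fix $r>0$. Let $s'$ be the first point on the way from $\bar s$ to $s$ at which $\xi=v-v(\bar s)$ equals $r$, and put $\omega=\Lambda|s'-\bar s|$.

Along a subsequence on which $\omega$ is bounded, (7) and (9) give $x=y+\xi b+o(1)$ between $\bar s$ and $s'$. Then $|\xi'|\le\Lambda|x|$ implies
$$\omega\ge\int_0^r\frac{d\xi}{|y+\xi b|}-o(1),$$
and $|x(s')|\to|y+rb|$. Along a subsequence on which $\omega\to\infty$, the same estimates give $|x(s')|\le C+r+CTe^\omega=o(e^\omega)$. In both cases, (7) applied from $s'$ yields
$$\limsup\big(\ln|x(s)|-\Lambda|s-\bar s|\big)\le\ln|y+rb|-\int_0^r\frac{d\xi}{|y+\xi b|}.$$
Letting $r\to\infty$ proves (19). The argument does not use the boundary conditions, so it applies to $-x$ as well.

3) *The lower bound.* By (17) and (18), we may apply (19) to $\varepsilon_ix$ with $\bar s=s_{i-1}$ or $\bar s=s_i$, and with any choice of $s\in I_i$. Hence, uniformly on $I_i$,
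$$|v(s)|\le(1+o(1))\exp\min\big\{\Lambda(s-s_{i-1})-\theta(\varepsilon_iy_{i-1}),\ \Lambda(s_i-s)-\theta(\varepsilon_iy_i)\big\}.$$
The integral of this exponential over the whole line is $2/\Lambda$ times its maximum. Therefore
$$\Lambda(s_i-s_{i-1})\ge2\ln\frac{\Lambda|\mu_i|}2+\theta(\varepsilon_iy_{i-1})+\theta(\varepsilon_iy_i)-o(1).$$
Since $\Lambda|\mu_i|/2=(1+o(1))H_i$, summation gives $\Lambda\ge\Lambda_*-o(1)$.

4) *The constant.* The nodes $\tau_i$ are equally spaced with step $1/(2K-1)$. So (13) is solved by the coefficients of a finite difference:
$$|w_i|=\binom{K-1}{i-1}(2K-1)^{K-1}\Delta,\qquad
|\sigma_i|=\binom{K-2}{i-1}(2K-1)^{K-1}\Delta\quad(i<K).$$
Consequently,
$$\frac{\prod_{i=1}^K|w_i|}{\prod_{i=1}^{K-1}|\sigma_i|}=(2K-1)^{K-1}\frac{(K-1)^{K-1}\Delta}{(K-1)!}.$$
Substitute into (14) the values $H_i=(2K-1)LT^{-K}|w_i|$ and, for $1\le i<K$,
$$\theta(y_i)+\theta(-y_i)=\theta(Db)+\theta(-Db)-2\ln\big(T^{1-K}|\sigma_i|\big).$$
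This gives $\Lambda_*=(4K-2)L+2K\ln L+\Gamma$, and (6) completes the proof. ∎

## 8. On one feedback for all initial points

In this section (3) is not assumed. Let $G(t):R\to\mathcal B$ be linear maps with $(A+G(t))R\subset R$ and $\|G(t)x\|_U\le g|x|$. We call $G$ a sliding feedback of gain $g$. Every solution of $\dot x=(A+G(t))x$ in $R$ satisfies (1).

**Theorem 3.** *Let $r=\dim R\ge2$, and let $\Phi:R\to R$ be a fixed linear map with positive determinant. There are $C$ and $M$ such that, for every small $T$, the map $\Phi$ is the transition operator on $[0,T]$ of a sliding feedback of gain $CT^{-1}\ln(1/T)$. This feedback is constant on each of $M$ equal subintervals. If $(\Phi-I)R\not\subset W_0$, the order of the gain cannot be lowered.*

*Proof.* We begin with the last assertion. Take $x_0$ with $\Phi x_0-x_0\notin W_0$. Along its trajectory $|z(1)-z(0)|\ge c$, so $\max|x|\ge c/T$. Then (7) gives $\rho Tg\ge2L-C$.

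For the construction we use Heymann's lemma and pole assignment [12]: a constant feedback and the choice of one input direction turn any controllable system into a chain of integrators. So it suffices to treat the system
$$\dot\xi_1=\sum_{j=1}^rk_j(t)\xi_j,\qquad\dot\xi_j=\xi_{j-1},\quad j=2,\dots,r.\tag{20}$$

All objects below are families indexed by small $T$, with no continuity in $T$ required. Call a family *moderate* if its norm is at most $T^{-C}$ for some $C$. Let $\mathcal G_r$ be the group of families of $r\times r$ matrices with positive determinant which are moderate together with their inverses.

Call a family *elementary* if it is the transition matrix of (20) over time $T$ with constant coefficients $k_j=O(L/T)$. By Gronwall's inequality such families belong to $\mathcal G_r$. Let $\mathcal S_r$ be the semigroup of their finite products. We prove that $\mathcal S_r=\mathcal G_r$ for $r\ge2$. Then the constant family $\Phi$ is a product of some number $M$ of elementary families, and the theorem follows on replacing $T$ by $T/M$.

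Let $\mathcal H_r\subset\mathcal G_r$ be the stabilizer of the last basis vector $e_r$. Its elements have the form
$$[\Psi,\ell]=\begin{pmatrix}\Psi&0\\\ell&1\end{pmatrix},\qquad[\Psi,\ell][\Psi',\ell']=[\Psi\Psi',\ell\Psi'+\ell'],$$
where $\Psi\in\mathcal G_{r-1}$ and $\ell$ is a moderate row. The induction consists of three steps.

1) *One has $\mathcal H_2\subset\mathcal S_2$.* Take $k_2=0$, and use first $k_1=\lambda/T$ and then $k_1=-\lambda/T$. The result is $[1,2T(e^\lambda-1)/\lambda]$. Hence $[1,\ell]\in\mathcal S_2$ for every moderate $\ell\ge2/T$.

Let $X$ be the elementary family with $k_1=0$, $k_2=-\omega^2$. The matrix $Y=[1,\ell]X$ has determinant $1$ and trace $2\cos\omega T-\ell\omega\sin\omega T$. If $\ell\ge2/T$, the trace vanishes for some $\omega\in(0,1]$. Then $Y^4=I$, and so $[1,-\ell]=XY^3\in\mathcal S_2$.

Taking differences, we get $[1,\ell]\in\mathcal S_2$ for all moderate $\ell$. Finally, the coefficients $k_1=T^{-1}\ln\Psi$, $k_2=0$ produce an element with any given upper block $\Psi\in\mathcal G_1$.

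2) *If $r\ge3$ and $\mathcal S_{r-1}=\mathcal G_{r-1}$, then $\mathcal H_r\subset\mathcal S_r$.* Taking $k_r=0$, we see that the semigroup $\mathcal Q=\mathcal S_r\cap\mathcal H_r$ contains an element with any given upper block. So it suffices to show that the additive semigroup $\mathcal T=\{\ell:[I,\ell]\in\mathcal Q\}$ contains all moderate rows.

Let $\Omega_1=I,\Omega_2,\dots,\Omega_q$ be the diagonal matrices of order $r-1$ with entries $\pm1$ and determinant $1$. Their sum is zero. Choose $X_i\in\mathcal Q$ with upper block $\Omega_i$. Then
$$X_i^2=[I,l_i],\qquad X_i[I,\ell]X_i=[I,l_i+\ell\Omega_i]$$
for some $l_i\in\mathcal T$. Put $l=\sum_{i\ge2}l_i\in\mathcal T$. Summing over $i\ge2$, we find that $l-\ell\in\mathcal T$ for every $\ell\in\mathcal T$. Replacing $\ell$ by $\ell+l$ gives $-\ell\in\mathcal T$.

It follows that $\mathcal Q$ is a group. Indeed, if $X,X'\in\mathcal Q$ have mutually inverse upper blocks, then $X^{-1}=X'(XX')^{-1}\in\mathcal Q$. By conjugation, $\mathcal T\Psi\subset\mathcal T$ for every $\Psi\in\mathcal G_{r-1}$.

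Let $E=[\Psi_0,\ell_0]$ be the elementary family with zero coefficients. Then $\Psi_0e_{r-1}=e_{r-1}$ and $\ell_0e_{r-1}=T$. For an element $X=[2I,\ell_1]$ of $\mathcal Q$ we have
$$(XE)^{-1}EX=[I,\ell],\qquad\ell=\ell_0+\ell_1-\ell_1\Psi_0,\qquad\ell e_{r-1}=T.$$
So $\mathcal T$ contains a row of Euclidean norm at least $T$. Since $r-1\ge2$, rotations and dilations from $\mathcal G_{r-1}$ carry it to any moderate row of norm at least $1$. Every moderate row is a difference of two such rows.

3) *If $r\ge2$ and $\mathcal H_r\subset\mathcal S_r$, then $\mathcal S_r=\mathcal G_r$.* Let $\pi$ be the projection onto the first $r-1$ coordinates. Call a moderate vector $y$ *transversal* if $1/|\pi y|$ is moderate. Any transversal vector is carried to any other by an element of $\mathcal H_r$, provided for $r=2$ that their first coordinates have the same sign.

Let $X_\varepsilon$ be the elementary family with $k_r=\varepsilon\in\{-1,0,1\}$ and the other coefficients zero; here $\varepsilon$ may depend on $T$. The first coordinate of $X_\varepsilon^{\pm1}e_r$ is $\pm\varepsilon T+O(T^2)$.

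Take $\Phi\in\mathcal G_r$ and put $y=\Phi e_r$, so that $y$ and $1/|y|$ are moderate. Let $\varepsilon'=0$ if $|\pi y|\ge T^2|y|$, and $\varepsilon'=1$ otherwise. In both cases $|\pi X_{\varepsilon'}^{-1}y|\ge cT^2|y|$, so $X_{\varepsilon'}^{-1}y$ is transversal.

With a suitable $\varepsilon=\pm1$ there is thus $Y\in\mathcal H_r$ such that $YX_\varepsilon e_r=X_{\varepsilon'}^{-1}y$. The family $Y'=(X_{\varepsilon'}YX_\varepsilon)^{-1}\Phi$ fixes $e_r$, so it lies in $\mathcal H_r$. Hence $\Phi=X_{\varepsilon'}YX_\varepsilon Y'\in\mathcal S_r$. ∎

**Remark 2.** If $\dim R\ge2$, Theorem 3 gives $g(T)=O(L/T)$ for all nonzero $x_0,x_*\in R$, including data that violate (3). The exact coefficient for such data and the best constant in Theorem 3 are not determined here.

## 9. Examples

**Example 1.** Consider, without a surface, the inclusion
$$\dot x_1\in g|x|[-1,1],\qquad\dot x_2=x_1,\qquad\dot x_3=x_2,$$
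with $x_0=(0,0,1)$ and $x_*=(0,0,2)$. Here $d=\rho=1$, and $K=2$ whenever $3\in J$. Theorem 1 gives $g(T)\sim\kappa L/T$ with the following values.

| $J$ | $k$ | $p$ | $\kappa$ |
|---|---|---|---|
| $\{3\}$ | 0 | 0 | 2 |
| $\{1,3\}$ | 1 | 0 | 3 |
| $\{2,3\}$ | 0 | 1 | 4 |
| $\{1,2,3\}$ | 2 | 1 | 6 |

In the last case $\Delta=1$, $\theta(x_0)=\theta(\pm Db)=0$ and $\theta(-x_*)=-\ln2$. By Theorem 2,
$$Tg(T)=6\ln\frac1T+4\ln\ln\frac1T+\ln\frac{729}2+o(1).$$
A control bounded by a constant would need an amplitude of order $T^{-3}$ for the same transfer.

**Example 2.** Consider the inclusion
$$\dot x_1\in g|x|[-1,1],\qquad\dot x_2\in g|x|[-1,1],\qquad\dot x_3=x_1,\qquad\dot x_4=x_3,$$
with $x(0)=(0,0,0,1)$ and $x(T)=(0,0,0,2)$. Without a surface we have $d=2$, $\rho=2$ and $K=2$, so $g(T)\sim2L/T$.

On the surface $x_1=x_2$ the numbers $\rho$ and $K$ are unchanged, but $d=1$, and $g(T)\sim3L/T$. The surface reduces neither the largest growth rate of the state nor the available range of $\dot x_1$. It raises the least gain by one half because the pair $(x_1,x_2)$ can no longer go around the origin.

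## References

[1] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

[2] M. Abdelgalil, T. T. Georgiou, Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\mathbb R)$. arXiv:2411.18766.

[3] R. W. Brockett, Optimal control of the Liouville equation. *AMS/IP Stud. Adv. Math.* 39 (2007) 23–35.

[4] A. Fominyh, A method for finding a solution to the nonsmooth differential inclusion of a special structure. arXiv:2305.01781.

[5] A. V. Fominyh, On differential inclusions arising from some discontinuous systems. arXiv:2204.11266.

[6] V. Jurdjevic, H. J. Sussmann, Control systems on Lie groups. *J. Differential Equations* 12 (1972) 313–329.

[7] S. Karlin, W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

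[8] T. I. Seidman, How violent are fast controls? *Math. Control Signals Systems* 1 (1988) 89–95.

[9] T. I. Seidman, J. Yong, How violent are fast controls? II. *Math. Control Signals Systems* 9 (1996) 327–340.

[10] H. J. Sussmann, P. V. Kokotović, The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Trans. Automat. Control* 36 (1991) 424–440.

[11] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[12] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.
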